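# SAMPLE SIZES FOR WHICH MALLOWS'S CRITERION IS OPTIMAL IN TRIGONOMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed function $f$, not a trigonometric polynomial, is observed at $n$ equidistant points. The errors are independent and centered, with bounded fourth moments and a common, consistently estimated variance. We ask along which sample sizes the trigonometric order selected by Mallows's criterion is asymptotically optimal for the integrated squared error. If $f$ is continuous and its Fourier coefficients satisfy $\sum|c_k|\ln^s(k+3)<\infty$, the answer depends on the prime factorization of $n$. Apart from a set of density zero, optimality holds when the product of the $s$ largest prime factors of $n$ exceeds $\sqrt n$; for noninteger $s$ the last factor is raised to a fractional power. The density of these $n$, equal to $\ln2$ for $s=1$, cannot be improved. For functions of finite $p$-variation there are no exceptional sample sizes if $p\le2$. For $2<p<4$ their counting function has the sharp exponent $p/2-1$, and for $p>4$ they can have upper density one.

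**1. Introduction.** Suppose that a bounded measurable function $f:[0,2\pi]\to\mathbb R$ is observed as $y_i=f(x_{in})+\eta_i$, where $x_{in}=2\pi(i-1)/n$, $i=1,\ldots,n$. Write $\|g\|^2=(2\pi)^{-1}\int_0^{2\pi}|g|^2$, and let $c_k$ be the coefficients of $f$ in the orthonormal system
$$e_0=1,\qquad e_{2l-1}(x)=\sqrt2\sin lx,\qquad e_{2l}(x)=\sqrt2\cos lx.$$
We call $f$ *nonpolynomial* if infinitely many $c_k$ are nonzero.

Put $\bar N=2\lfloor(n-1)/2\rfloor$. The functions $e_0,\ldots,e_{\bar N}$ are also orthonormal for the uniform distribution on the design. For $0\le N\le\bar N$ the least-squares estimator is therefore
$$\widehat f_N=\sum_{k=0}^N\widehat c_{kn}e_k,\qquad \widehat c_{kn}=\frac1n\sum_{i=1}^ny_ie_k(x_{in}).$$
Mallows's rule [8] selects a minimizer $\widehat N_n$ of
$$C_n(N)=\frac1n\sum_{i=1}^n(y_i-\widehat f_N(x_{in}))^2+\frac{2N\widehat\sigma^2}{n},\qquad 0\le N\le\bar N.$$
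The following assumption is in force in all our results.

(A) The $\eta_i$ are independent, $E\eta_i=0$, $E\eta_i^2=\sigma^2>0$, $\mu_4=\sup E\eta_i^4<\infty$, and $\widehat\sigma^2\to\sigma^2$ in probability.

Let $r_n(N)=\|f-\widehat f_N\|^2$. We say that the rule is *optimal along* an infinite set $S\subset\mathbb N$ if
$$r_n(\widehat N_n)\Big/\min_{0\le N\le\bar N}r_n(N)\xrightarrow{p}1\qquad(n\to\infty,\ n\in S).$$
It *fails along* $S$ if this ratio tends to infinity in probability.

Polyak and Tsybakov [10] proved optimality along $\mathbb N$ for nonpolynomial $f=\sum c_ke_k$ such that
$$|c_k|\le\varepsilon_k,\qquad (k+1)\varepsilon_k\ \text{is nonincreasing},\qquad \sum\varepsilon_k<\infty.\tag{1}$$
Popiński [11, Section 5] used their theorem to obtain a convergence rate. He also remarked that (1) can be satisfied when $|c_k|$ is summable against an iterated logarithm. This implication cannot hold as printed, since (1) forces $c_k=O(1/k)$. It does suggest a question: how much optimality does a logarithmic weight actually give?

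Under the weight $\ln^sk$, frequencies almost as large as $\exp(n^{1/(2s)})$ may have coefficients above the noise level $n^{-1/2}$. Such a frequency can be a common multiple of a positive proportion of all sample sizes up to $n$, and then it is misread on all those grids at once. In Section 3 we find the exact density of sample sizes along which optimality is guaranteed. Section 4 treats the same question for functions of finite $p$-variation. Both rest on two lemmas proved in Section 2.

The notation $a\lesssim b$ means $a\le Cb$ with a constant $C$. A property holds for *generic* elements of a Banach space if it holds on a dense $G_\delta$ set.

**2. Aliasing and the selected order.** Put
$$c_{kn}=E\widehat c_{kn},\qquad a_{kn}=c_{kn}-c_k,\qquad z_k=\widehat c_{kn}-c_{kn},$$
$$t_N=\sum_{k>N}c_k^2,\qquad A_n(N)=\sum_{k\le N}a_{kn}^2.$$
By orthogonality,
$$r_n(N)=t_N+\sum_{k\le N}(a_{kn}+z_k)^2,\qquad C_n(N)=\frac1n\sum_iy_i^2-\sum_{k\le N}\widehat c_{kn}^{\,2}+\frac{2N\widehat\sigma^2}n.\tag{2}$$
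We also use the complex coefficients
$$\gamma_h(f)=\frac1{2\pi}\int_0^{2\pi}f(x)e^{-\mathrm ihx}\,dx,\qquad \gamma_{hn}(f)=\frac1n\sum_if(x_{in})e^{-\mathrm ihx_{in}},$$
and measure aliasing by
$$B_n(H,f)=\sum_{|h|\le H,\ |h|<n/2}|\gamma_{hn}(f)-\gamma_h(f)|^2,\qquad [f]_n=\sup_{H\ge1}\Big(\frac{nB_n(H,f)}H\Big)^{1/2}.$$
Then $[\,\cdot\,]_n$ is a seminorm, and $A_n(N)\le B_n(N+1,f)$. Finally, let
$$R_n(N)=t_N+\sigma^2\frac{N+1}n,\qquad \rho_n=\min_{N\ge0}R_n(N).$$

LEMMA 2.1. *Let $f$ be nonpolynomial. Suppose that along $S$ either $[f]_n\to0$ or $B_n(n,f)=O(1/n)$. Then the rule is optimal along $S$, and $r_n(\widehat N_n)/\rho_n\xrightarrow{p}1$ along $S$.*

Proof. Write $R=R_n$ and $\nu=n\rho_n$. Since $\rho_n\to0$, a minimizer $N^*$ of $R$ is $o(n)$, so $N^*\le\bar N$ for large $n$. Since $\nu\ge\min(nt_M,\sigma^2M)$ for every $M$, we have $\nu\to\infty$. Moreover, $nR(N)\gtrsim\nu+N+1$. Either hypothesis therefore gives
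$$A_n(N)=o(1)R(N).\tag{3}$$
Here and below, remainder terms are uniform in $0\le N\le\bar N$.

Let $Z(N)=\sum_{N<k\le\bar N}c_kz_k$. This is a linear form in the errors whose squared coefficients sum to at most $t_N/n$. Hence $EZ(N)^4\le3\mu_4R(N)^2/n^2$, and
$$E\max_N\frac{Z(N)^4}{R(N)^4}\lesssim\sum_{N\ge0}\frac1{(\nu+N+1)^2}\to0.\tag{4}$$

Next let $U(N)=n\sum_{k\le N}z_k^2-\sigma^2(N+1)$. This is a centered quadratic form in the errors, and its matrix is an orthogonal projection of rank $N+1$. Thus $EU(N)^2\le2\mu_4(N+1)$. Let $\mathcal G$ consist of $\bar N$ and the perfect squares in $[0,\bar N]$. Then
$$E\max_{N\in\mathcal G}\frac{U(N)^2}{(\nu+N+1)^2}\lesssim\sum_{N\in\mathcal G}\frac1{\nu+N+1}\lesssim\nu^{-1/2}.$$
If $N$ lies between consecutive points $N',N''$ of $\mathcal G$, monotonicity of $\sum_{k\le N}z_k^2$ gives
$$|U(N)|\le\max(|U(N')|,|U(N'')|)+\sigma^2(2\sqrt N+1).$$
It follows that $U(N)=o_p(1)\,nR(N)$. With (3) and the Cauchy–Schwarz inequality we obtain
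$$\sum_{k\le N}(a_{kn}+z_k)^2=\sigma^2\frac{N+1}n+o_p(1)R(N),\qquad r_n(N)=(1+o_p(1))R(N).\tag{5}$$

For any $N'<N$, (3) also gives
$$\Big|\sum_{N'<k\le N}c_ka_{kn}\Big|\le(t_{N'}A_n(N))^{1/2}=o(1)(R(N)+R(N')).$$
Expanding $\widehat c_{kn}^{\,2}=(c_k+a_{kn}+z_k)^2$ in (2), and using (4), (5) and (A), we get
$$C_n(N)-C_n(N')=R(N)-R(N')+o_p(1)(R(N)+R(N'))$$
uniformly in $N,N'$. Comparison of $\widehat N_n$ with $N^*$ shows that $R(\widehat N_n)/\rho_n\xrightarrow{p}1$. Both assertions now follow from (5). ∎

This scheme of proof is standard; see Shibata [14], Li [7] and [10]. When the loss is measured at the design points, as in [5], [7] and [14], aliasing does not enter. The next lemma shows how it can destroy optimality for the integrated loss.

Let $X$ be a Banach space of real continuous periodic functions, continuously embedded in $C[0,2\pi]$. Assume that the trigonometric polynomials form a dense subset of $X$, and that multiplication by each $e_m$ is bounded on $X$.

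LEMMA 2.2. *For all large integers $Q$, let $\Phi_Q\in X$, and let $F_Q\subset\mathbb N$ be a finite nonempty set with least element $n_Q\to\infty$. Suppose that*

(a) *$\|\Phi_Q\|\to0$ and $\|\Phi_Q\|_X=o(\sqrt{n_Q})$;*

(b) *$\gamma_{0n}(\Phi_Q)\ge1$ for $n\in F_Q$;*

(c) *$\max_{n\in F_Q}|\gamma_{hn}(\Phi_Q)|\to0$ for each fixed $h\ne0$.*

*Then a generic $f\in X$ is nonpolynomial, and for it the rule fails along a union of infinitely many of the sets $F_Q$.*

Proof. Let $\mathcal O_l$ be the set of $f\in X$ for which there are $Q\ge l$ and $m\ge1$ such that, for every $n\in F_Q$, we have $m\le\bar N$ and
$$\min(c_{mn}^2,a_{mn}^2)>l\Big(t_{m-1}+A_n(m-1)+\frac mn\Big).\tag{6}$$
This set is open.

To show that it is dense, take a polynomial $P$ in the span of $e_0,\ldots,e_{m-1}$. By (a), choose $\beta_Q>0$ with $\beta_Q\|\Phi_Q\|_X\to0$ and $\beta_Q^2n_Q\to\infty$. Put $g=e_m\Phi_Q$ and $f=P+\beta_Qg$. Then $f\to P$ in $X$ and $\|g\|\to0$. The product $e_ke_m$ is a trigonometric polynomial with constant term $\delta_{km}$, so (c) gives
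$$c_{kn}(g)=\delta_{km}\gamma_{0n}(\Phi_Q)+o(1),\qquad k\le m,$$
uniformly in $n\in F_Q$. Also $c_{kn}(P)=c_k(P)$ for large $n$. The left side of (6) is thus at least $(1-o(1))\beta_Q^2$, and the right side is $o(\beta_Q^2)$. Hence $f\in\mathcal O_l$ for large $Q$.

Now let $f\in\bigcap_l\mathcal O_l$. It is nonpolynomial, because for a polynomial all $a_{kn}$ with $k\le\bar N$ vanish once $n$ is large. For each $l$ choose $Q=Q_l$ and $m=m_l$ as in (6). Let $n\in F_{Q_l}$, and denote the left side of (6) by $w$. We have
$$E\sum_{k\le m}z_k^2=\sigma^2\frac{m+1}n\le\frac{2\sigma^2w}l.$$
Therefore, with probability tending to one as $l\to\infty$, uniformly in $n\in F_{Q_l}$,
$$\widehat c_{mn}^{\,2}>\frac w2>\frac{2m\widehat\sigma^2}n,\qquad (a_{mn}+z_m)^2>\frac w2.$$
By (2), the first inequalities give $C_n(m)<C_n(N)$ for all $N<m$. Thus $\widehat N_n\ge m$, and the last inequality gives $r_n(\widehat N_n)>w/2$. On the other hand,
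$$r_n(m-1)\le t_{m-1}+2A_n(m-1)+2\sum_{k<m}z_k^2=o_p(w).$$
So the rule fails along $\bigcup_lF_{Q_l}$. ∎

**3. Logarithmically weighted Fourier coefficients.** For $s>0$, let $W_s$ be the space of real continuous periodic functions with finite norm
$$\|f\|_{W_s}=\sum_{k\in\mathbb Z}|\gamma_k(f)|L_k^s,\qquad L_k=\ln(|k|+3).$$
Equivalently, $\sum|c_k|\ln^s(k+3)<\infty$. This space has the properties required of $X$ above. Implied constants in this section depend only on $s$.

Let $q_1\ge q_2\ge\cdots$ be the prime factors of $n$, listed with multiplicity and followed by ones. Write $s=j+\theta$, where $j\ge0$ is an integer and $0<\theta\le1$. Define
$$\Pi_s(n)=q_1\cdots q_j\,q_{j+1}^{\theta},\qquad G_s=\{n:\Pi_s(n)>\sqrt n\}.$$

We use Billingsley's theorem ([1]; see also [3]). If $n$ is uniform on $\{1,\ldots,Q\}$, then $(\ln q_i/\ln Q)_{i\le r}$ converges in law, for each $r$, to the first $r$ terms of the Poisson–Dirichlet sequence $\xi_1>\xi_2>\cdots$ with parameter one. This sequence has sum one almost surely, and $\Pr(\xi_1>x)=\ln(1/x)$ for $1/2\le x\le1$. Its first $r$ terms have a density, which is positive on $\{x_1>\cdots>x_r>0,\ \sum x_i<1\}$.

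Consequently, $G_s$ has natural density
$$d(s)=\Pr(\xi_1+\cdots+\xi_j+\theta\xi_{j+1}>1/2).$$
In particular,
$$d(s)=0\quad(s\le1/2),\qquad d(s)=\ln(2s)\quad(1/2\le s\le1).$$
Moreover, $d(s)<1$ for every $s$, and $d(s)\to1$ as $s\to\infty$.

We first bound the number of grids on which a given high frequency can look like a low one. Put $\langle k\rangle_n=\max(1,\operatorname{dist}(k,n\mathbb Z))$.

LEMMA 3.1. *Let $s>1/2$, and let $Q\ge3$ and $k$ be integers. With both sums restricted to $Q<n\le2Q$ and $n<2|k|$,*
$$\sum_{n\in G_s}\Big(\frac n{\langle k\rangle_n}\Big)^{1/2}\lesssim QL_k^s,\qquad \sum_{n\ \mathrm{prime}}\Big(\frac n{\langle k\rangle_n}\Big)^{1/2}\lesssim\frac Q{\ln Q}L_k^{1/2}.$$

Proof. Write $L=L_k$. For $H\ge1$, let $M(H)$ count the $n$ in the first sum with $\langle k\rangle_n\le H$. Each of them divides some $k-h$ with $|h|\le\min(H,n/2)$, and then $0<|k-h|<2|k|$. Such a number $k-h$ has $O(L)$ prime divisors, of which $O(L/\ln Q)$ exceed $Q^{1/(2s)}$. The factor $q_1$ is one of the latter, because $q_1^s\ge\Pi_s(n)>\sqrt Q$.

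Put $v_i=n/(q_1\cdots q_i)$. For $1\le i\le j+1$ and $Y>0$, we count those of our $n$ for which $v_i\le Y$. Choose first $v_i$, then $h\equiv k\pmod{v_i}$, and then $q_1,\ldots,q_i$. The number of choices is
$$\lesssim\frac{L^i}{\ln Q}\sum_{v\le\min(Y,2Q)}\Big(\frac{2H}v+1\Big)\lesssim L^i(H+Y).\tag{7}$$
The final bound also holds for $i=0$, since $v_0=n$.

For $n\in G_s$ we have
$$v_j^{1-\theta}v_{j+1}^{\theta}=n/\Pi_s(n)<\sqrt{2Q}.$$
Hence either $v_j\le\sqrt{2Q}\,L^\theta$ or $v_{j+1}\le\sqrt{2Q}\,L^{\theta-1}$. Applying (7) to both cases, and recalling that $M(H)\le Q$, we obtain
$$M(H)\lesssim L^s\sqrt Q+\min(Q,L^{j+1}H).$$
For sums over $H=1,2,4,\ldots$ and any $\lambda>0$ we have $\sum_HH^{-1/2}\min(Q,\lambda H)\lesssim\sqrt{Q\lambda}$. The first sum in the lemma is therefore
$$\lesssim\sum_H(Q/H)^{1/2}M(H)\lesssim QL^s+QL^{(j+1)/2}.$$
This proves the first estimate, because $s>1/2$ implies $(j+1)/2\le s$.

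For prime $n$, each $k-h$ accounts for $O(L/\ln Q)$ values of $n$. By Chebyshev's bound there are $O(Q/\ln Q)$ values in all. The corresponding count is thus $\lesssim\min(Q,LH)/\ln Q$, and the same summation gives the second estimate. ∎

THEOREM 3.1. *Assume* (A), *and let $f\in W_s$ be nonpolynomial.*

(i) *If $s>1/2$, the rule is optimal along $G_s$ with a set of density zero removed. In particular, it is optimal along a set of density $d(s)$.*

(ii) *If $s\ge1/2$, the rule is optimal along a set of primes of relative density one.*

Proof. The Fourier series of $f$ converges absolutely, so for $|h|<n/2$,
$$\gamma_{hn}(f)-\gamma_h(f)=\sum_{k\equiv h\ (\mathrm{mod}\ n),\ k\ne h}\gamma_k(f).\tag{8}$$
Every $k$ in this sum has $|k|>n/2$ and $\langle k\rangle_n=\max(1,|h|)$. Bounding the $\ell^2$ norm by the $\ell^1$ norm gives
$$[f]_n\le\sum_{|k|>n/2}|\gamma_k(f)|\Big(\frac n{\langle k\rangle_n}\Big)^{1/2}.$$
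For $s>1/2$, Lemma 3.1 yields
$$\sum_{n\in G_s,\ Q<n\le2Q}[f]_n\lesssim Q\delta_Q,\qquad\text{where }\ \delta_Q=\sum_{|k|>Q/2}|\gamma_k(f)|L_k^s\to0.$$
For $Q=4,8,16,\ldots$, remove from $G_s\cap(Q,2Q]$ the $O(Q\sqrt{\delta_Q})$ integers with $[f]_n>\sqrt{\delta_Q}$. The removed set has density zero, and Lemma 2.1 applies along the rest. This proves (i).

Part (ii) follows in the same way from the second estimate of Lemma 3.1, since the number of primes up to $Q$ is of order $Q/\ln Q$. ∎

For the converse, we cover the remaining sample sizes by the divisors of a family of integers of small total weight.

LEMMA 3.2. *Let $s>0$, $Q\ge3$ and $1\le D\le Q$. There is a finite set $\mathcal K\subset\mathbb N$ such that each $n\le Q$ with $\Pi_s(n)\le D$ divides an element of $\mathcal K$, and*
$$\sum_{k\in\mathcal K}\ln^s(Q^2k+3)\lesssim D(\ln Q)^{2s+j+1}.$$

Proof. Let $y$ run over the numbers $1,2,4,\ldots$ below $2Q$. For each $y$, take all tuples of positive integers $b_1,\ldots,b_j$ with
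$$b_1\cdots b_j\le2^{j+1}Dy^{-s}.\tag{9}$$
For $j=0$ the left side is 1, and (9) only restricts $y$. Let $\mathcal K$ consist of the integers
$$k=(y!)^{\lceil\log_2Q\rceil}\prod_{i=1}^j\frac{(b_iy)!}{((b_i-1)y)!}.$$
As $b_iy\lesssim Q^2$, we have $\ln(Q^2k+3)\lesssim y\ln^2Q$. For each $y$ there are $O(Dy^{-s}\ln^jQ)$ tuples, and there are $O(\ln Q)$ values of $y$. This gives the stated bound.

Let $n\le Q$ and $\Pi_s(n)\le D$. Choose $y$ with $y/2<q_{j+1}\le y$, and put $b_i=\lceil q_i/y\rceil$ for $i\le j$. Since $q_i>y/2$, we have $b_i\le2q_i/y$. Hence
$$b_1\cdots b_j\le\frac{2^j\Pi_s(n)}{y^jq_{j+1}^\theta}\le2^{j+1}Dy^{-s}.$$
For $i\le j$, the number $q_i$ lies in $((b_i-1)y,b_iy]$, so it divides the $i$th quotient of factorials. The cofactor $n/(q_1\cdots q_j)$ is a product of at most $\log_2Q$ primes not exceeding $y$, so it divides the power of $y!$. Thus $n\mid k$. ∎

THEOREM 3.2. *Assume* (A), *and let $s>0$. For a generic $f\in W_s$, the rule fails along a subset of $\mathbb N\setminus G_s$ of upper density $1-d(s)$. For such $f$ it is not optimal along any set of lower density greater than $d(s)$. If $s<1/2$, the set of failure also has upper relative density one in the primes.*

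Proof. For large $Q$ put
$$D=\sqrt Q\,e^{-\sqrt{\ln Q}},\qquad F_Q=\{n:Q/\ln Q\le n\le Q,\ \Pi_s(n)\le D\}.$$
This set is disjoint from $G_s$. Since $\ln D/\ln Q\to1/2$, Billingsley's theorem and continuity of the limit law give $|F_Q|/Q\to1-d(s)$. If $s<1/2$, then $F_Q$ contains every integer in $[Q/\ln Q,Q]$. It therefore suffices to verify the hypotheses of Lemma 2.2.

Take $\mathcal K$ from Lemma 3.2, put $T=Q^2$, and define
$$\Phi_Q(x)=\frac1T\sum_{k\in\mathcal K}\sum_{l=1}^T\cos(lkx).$$
By Lemma 3.2, both $\|\Phi_Q\|_{W_s}$ and $|\mathcal K|$ are $o(\sqrt{Q/\ln Q})$. Also $\|\Phi_Q\|\le|\mathcal K|/\sqrt T\to0$. This gives (a). Next,
$$\gamma_{hn}(\Phi_Q)=\frac1{2T}\sum_{k\in\mathcal K}\#\{l:0<|l|\le T,\ lk\equiv h\ (\mathrm{mod}\ n)\}.$$
For $n\in F_Q$ some $k\in\mathcal K$ is a multiple of $n$, which gives (b).

If $h\ne0$, the congruence is solvable only when $\gcd(k,n)$ divides $h$. Its solutions then form one residue class modulo $n/\gcd(k,n)\ge n/|h|$. Hence
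$$0\le\gamma_{hn}(\Phi_Q)\le|\mathcal K|\Big(\frac{|h|}n+\frac1T\Big)\to0$$
uniformly in $n\in F_Q$. This is (c). ∎

Thus $d(s)$ is exactly the density of sample sizes that membership in $W_s$ guarantees. For $s=1$ it equals $\ln2$, and $G_1$ consists of the integers having a prime factor larger than their square root. Along the primes the exact threshold is $s=1/2$. Every class defined by an iterated logarithmic weight contains $W_{1/2}$, so in such a class the rule can fail along a set of upper density one.

No single power of the logarithm guarantees density one, but all powers together do. Indeed, let $f\in\bigcap_sW_s$ and $\varepsilon>0$. By the proof of Theorem 3.1, the set $\{n:[f]_n>\varepsilon\}$ has upper density at most $1-d(s)$ for every $s$, and hence has density zero. A diagonal choice of $\varepsilon$ gives a set of density one along which $[f]_n\to0$. Lemma 2.1 then yields the following.

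COROLLARY 3.1. *Assume* (A). *If $f$ is nonpolynomial and belongs to $W_s$ for every $s$, the rule is optimal along a set of density one.*

That the arithmetic of $n$ affects equidistant sums of rough functions is classical; see Rudin [12]. Averaging aliasing errors over prime $n$, using the fact that an integer has few large prime divisors, is a known device in numerical integration. It goes back to Bakhvalov and is developed by Kritzer, Kuo, Nuyens and Ullrich [6]. Goda [4] applies it to a space with a logarithmic weight. The prime case of Lemma 3.1 rests on the same observation. We know of no earlier counterpart of the sets $G_s$ or of the matching estimates for composite $n$.

**4. Functions of finite $p$-variation.** Let $V_p$, $p\ge1$, be the class of functions on $[0,2\pi]$ for which $\sum|f(x_{i+1})-f(x_i)|^p$ is bounded over all partitions. These classes increase with $p$, and their members need not be continuous or periodic. We extend $f$ periodically from $[0,2\pi)$; the extension has finite $p$-variation on bounded intervals. Implied constants may now depend on $f$, $p$ and the small exponents $\varepsilon,\delta$.

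Let $\mathcal F_K(x)=\sum_{|k|<K}(1-|k|/K)e^{\mathrm ikx}$ be the Fejér kernel. Let $f_K$ be the de la Vallée-Poussin mean of $f$ with kernel $2\mathcal F_{2K}-\mathcal F_K$. Its multipliers lie in $[0,1]$, equal one for $|k|\le K$, and vanish for $|k|\ge2K$. We begin with a one-sided approximation of the kind studied in [13].

LEMMA 4.1. *Let $p\ge2$ and $f\in V_p$. For each integer $K\ge1$ there is a trigonometric polynomial $u_K$ of degree less than $K$ such that $|f-f_K|\le u_K$ everywhere and $\|u_K\|\lesssim K^{-1/p}$.*

Proof. Put $I_a=[(2a-1)\pi/K,(2a+1)\pi/K]$ and
$$\omega_a=\sup_{I_a}|f-f_K|,\qquad \Omega_{al}=\sup\{|f(x)-f(x')|:x\in I_a,\ x'\in I_{a+l}\}.$$
The kernel has mean one and is $O(K(1+K|x|)^{-2})$ on $[-\pi,\pi]$. Hence
$$\omega_a\lesssim\sum_{|l|\le K}(1+|l|)^{-2}\Omega_{al}.$$
For fixed $l$, the convex hulls of $I_a\cup I_{a+l}$, $0\le a<K$, split into $|l|+1$ families of nonoverlapping subintervals of $[-3\pi,5\pi]$. Thus $\sum_a\Omega_{al}^p\lesssim1+|l|$. Minkowski's inequality gives $\sum_{a=0}^{K-1}\omega_a^p\lesssim1$.

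The functions $\varphi_a(x)=K^{-1}\mathcal F_K(x-2\pi a/K)$, $0\le a<K$, are nonnegative and sum to one, and $\varphi_a\ge4/\pi^2$ on $I_a$. So $u_K=(\pi^2/4)\sum_a\omega_a\varphi_a$ majorizes $|f-f_K|$. By the Jensen and Hölder inequalities,
$$\|u_K\|^2\lesssim K^{-1}\sum_a\omega_a^2\lesssim K^{-2/p}.\qquad∎$$

In particular, $\|f-f_K\|\lesssim K^{-1/p}$, and so
$$\sum_{|k|\ge x}|\gamma_k(f)|^2\lesssim x^{-2/p},\qquad x\ge1.\tag{10}$$

Take $p=2$ and $K=n$. The function $g=f-f_n$ has $\gamma_h(g)=0$ for $|h|\le n$. Each residue class modulo $n$ contains at most two frequencies of $u_n$. The discrete Parseval identity therefore gives
$$B_n(n,g)\le\frac1n\sum_iu_n(x_{in})^2\le2\|u_n\|^2\lesssim\frac1n.$$
Each residue class contains at most four frequencies of $f_n$, so (8) and (10) give
$$B_n(n,f_n)\le4\sum_{|k|>n/2}|\gamma_k(f)|^2\lesssim\frac1n.$$
Thus $B_n(n,f)=O(1/n)$. By (10) we also have $\rho_n=O(n^{-1/2})$. Lemma 2.1 now proves the following theorem.

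THEOREM 4.1. *Assume* (A). *For every nonpolynomial $f\in V_2$, the rule is optimal along $\mathbb N$, and $r_n(\widehat N_n)=O_p(n^{-1/2})$.*

Condition (1) implies $\sum_l2^l\varepsilon_{2^l}<\infty$, which places $f$ in the Besov space $B^{1/2}_{2,1}$. The continuous members of that space belong to $V_2$ by Peetre's embedding [9]. Theorem 4.1 therefore extends the result of [10] quoted in Section 1, and it admits jumps and nonperiodic functions. It also shows that, under (A), the coefficient condition in [11, Theorem 5.1] can be dropped.

For $p>2$ we average over the sample size.

LEMMA 4.2. *Let $\delta>0$ and $Q\ge3$. Every trigonometric polynomial $u$ of degree at most $Q^3$ satisfies*
$$\sum_{Q<n\le2Q}[u]_n^2\lesssim Q^\delta\sum_k|k|\,|\gamma_k(u)|^2,$$
*with a constant depending only on $\delta$.*

Proof. In (8), the sum of $1/|k|$ over $|k|\le Q^3$ is $O(n^{-1}\ln Q)$. By the Cauchy–Schwarz inequality,
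$$[u]_n^2\le\sum_{|h|<n/2}\frac{n|\gamma_{hn}(u)-\gamma_h(u)|^2}{\max(1,|h|)}\lesssim\ln Q\sum_{|h|\le Q}\frac1{\max(1,|h|)}\sum_{k\ne h,\ n\mid k-h}|k|\,|\gamma_k(u)|^2.$$
Now sum over $n$. Each nonzero integer $k-h$ that occurs has absolute value at most $2Q^3$, and hence has $O(Q^{\delta/2})$ divisors. The sum over $h$ contributes one more factor $\ln Q$. ∎

Let $\operatorname{lip}(1/p)$ be the closure of the trigonometric polynomials in the Hölder norm of exponent $1/p$. For $p>1$ it is contained in $V_p$, contains all periodic Lipschitz functions, and has the properties required of $X$ in Lemma 2.2.

THEOREM 4.2. *Assume* (A).

(i) *Let $2<p<4$ and $\varepsilon>0$, and let $f\in V_p$ be nonpolynomial. The rule is optimal along the complement of a set having $O(Q^{p/2-1+\varepsilon})$ elements in $[1,Q]$.*

(ii) *Let $2<p<4$. For a generic $f\in\operatorname{lip}(1/p)$, the rule fails along a set having at least $Q^{p/2-1}/\ln Q$ elements in $[1,Q]$ for infinitely many $Q$.*

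(iii) *Let $p>4$. For a generic $f\in\operatorname{lip}(1/p)$, the rule fails along a set of upper density one.*

Proof. (i) Put $\delta=\min(\varepsilon,1)/3$ and $K=\lceil Q^{p/2+\delta}\rceil$. For large $Q$ we have $Q\le K$ and $2K\le Q^3$. Let $g=f-f_K$, $Q<n\le2Q$ and $|h|<n/2$. Then $\gamma_h(g)=0$, and
$$|\gamma_{hn}(g)|\le\gamma_{0n}(u_K)\le\|u_K\|+n^{-1/2}[u_K]_n.$$
The sum $B_n(H,g)$ has at most $3H$ terms, and $\sqrt n\,\|u_K\|\lesssim Q^{-\delta/p}$. Consequently,
$$[f]_n\lesssim[f_K]_n+[u_K]_n+Q^{-\delta/p}.$$
By (10) and Lemma 4.1, we have $\sum_k|k|\,|\gamma_k(u)|^2\lesssim K^{1-2/p}$ for both $u=f_K$ and $u=u_K$. Lemma 4.2 gives
$$\sum_{Q<n\le2Q}\big([f_K]_n^2+[u_K]_n^2\big)\lesssim Q^{p/2-1+2\delta}.$$
Only $O(Q^{p/2-1+3\delta})$ terms of this sum exceed $Q^{-\delta}$. Remove the corresponding $n$, with $Q$ running over the powers of two. Then $[f]_n\to0$ along the remaining integers, and Lemma 2.1 applies.

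(ii), (iii) Let $F_Q$ consist of the $M$ largest integers not exceeding $Q$, where
$$M=\lceil Q^{p/2-1}/\ln Q\rceil\ \text{ in (ii)},\qquad M=Q-\lceil Q/\ln Q\rceil\ \text{ in (iii)}.$$
Let $\Gamma$ be the union of the grids $(2\pi/n)\mathbb Z$, $n\in F_Q$. It has at most $MQ$ points per period. Put
$$\lambda=MQ\sqrt{\ln Q},\qquad \Phi_Q(x)=\max(0,\,1-\lambda\operatorname{dist}(x,\Gamma)).$$
This function equals one on each of the grids, so (b) and (c) of Lemma 2.2 hold. Also $\|\Phi_Q\|^2\le MQ/\lambda\to0$, and the Hölder norm of $\Phi_Q$ is at most $1+\lambda^{1/p}$.

In (ii) we have $\lambda=o(Q^{p/2})$ and $n_Q\sim Q$. In (iii) we have $\lambda\le Q^2\sqrt{\ln Q}$, $n_Q\ge Q/\ln Q$ and $p>4$. In both cases $\lambda^{1/p}=o(\sqrt{n_Q})$, so (a) holds as well. Lemma 2.2 completes the proof. ∎

The Hölder exponent $1/2$ is the familiar boundary for replacing equidistant regression by the white noise model; see Brown and Low [2]. By Theorems 4.1 and 4.2, it is also the boundary for optimality of Mallows's rule along all sample sizes. For optimality along a set of density one, the boundary is $1/4$. We do not decide whether a set of density one is always available at the endpoint $p=4$.
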